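\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\eps}{\varepsilon}

\title{A square-root threshold for two-stage testing of interactions\\ in a high dimensional setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to search for interactions among $p$ variables is to screen each variable marginally at level $\alpha_1$ and to apply a Bonferroni correction for the surviving pairs only. Jonker, van Schijndel and Cator (2024) proved that this controls the family wise error rate (FWER) when $p$ is fixed, the variables are independent and none of them affects the outcome. We determine when it controls the FWER in the strong sense, allowing dependent variables, an arbitrary true model and $\log p$ almost as large as $n^{1/3}$. With sandwich standard errors in a generalized linear or Cox working model, it does so if
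\[
\frac{\lambda\,\log p}{p\,\alpha_1^2\,\log(e/\alpha_1)}\to0,
\]
where $\lambda$ is the largest eigenvalue of the covariance matrix of the variables. In the linear model and for small $\alpha_1$ the condition is also necessary, logarithms included: without it the FWER can come arbitrarily close to one. For independent variables it says that the nominal number $p\alpha_1$ of survivors is of larger order than $\sqrt p$. An extra check, based on two estimated correlations per pair, restores strong control down to $p\alpha_1\gg\lambda\log^2p$.
\end{abstract}

\section{Introduction}

Suppose that an outcome $Y$ and covariates $x_1,\ldots,x_p$ are recorded for each of $n$ independent individuals, with $p$ far larger than $n$, and that we want to know which pairs of covariates interact. Genome-wide association studies are the standard example, so we call the covariates markers.

Testing every pair is costly in computing time and in power. Kooperberg and LeBlanc (2008) therefore proposed to test only pairs of markers that both show a marginal association, and to correct only for those pairs. The usual justification is independence of the two stages, as in independent filtering (Bourgon et al (2010)). For gene-environment interactions, Dai et al (2012) combined such independence with a law of large numbers for the number of selected markers. Pecanka et al (2017) created independence by regressing the first stage out of the second.

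Jonker et al (2024) treat interactions between markers in generalized linear models (GLMs) and the Cox model. They prove that the stages are asymptotically independent, and hence that the FWER is controlled, under three conditions: $p$ is fixed, the markers are independent of each other and of the adjustment covariates, and no marker has any effect. They stress that this gives only weak control, and they study correlated markers by simulation.

Two other papers come close. Duan et al (2022) control the false discovery rate of a two-stage procedure in misspecified GLMs with $p$ polynomial in $n$. They assume that most of the test statistics are nearly uncorrelated. They also require more than $p^{3/2}$ pairs to pass the screen, which in the absence of marginal effects means $\alpha_1\gg p^{-1/4}$. Yu and Guo (2026) prove strong FWER control in finite samples for several screened procedures, assuming that each null p-value is valid given all screening statistics. For interactions this assumption can fail when markers are dependent or a working model is wrong.

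In this paper we drop the three conditions of Jonker et al and let $p\to\infty$. We keep their selection rule and their correction, and use sandwich standard errors. The stages are then no longer independent, not even pairwise. We show that the correlations between them still satisfy a Bessel inequality, whose constant depends on the dependence between the markers through a single eigenvalue. From this we derive a sufficient condition for strong FWER control, and we show that it cannot be weakened. We also give a small modification of the procedure for screening levels below the threshold.

Section~\ref{sec:glm} describes the procedure and states the results for GLMs, and Section~\ref{sec:cox} does so for the Cox model. Section~\ref{sec:ex} relates the results to the simulation model and the application of Jonker et al. Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

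\section{Two-stage testing procedure}\label{sec:glm}

\subsection{Two stages}

We observe $n$ independent copies of $(Y,W,X)$, where $X=(x_1,\ldots,x_p)^t$ and $W\in\mathbb R^q$ holds the intercept and any other adjustment covariates. Sample means are denoted by $\EE_n$. The working models have the regressors
\[
M_0:\ z=W,\qquad M_k:\ z=(W,x_k),\qquad M_{jk}:\ z=(W,x_j,x_k,x_jx_k).
\]
Each is a GLM with canonical link. Its cumulant function $A$ is three times continuously differentiable on $\mathbb R$ with $A''>0$, as in linear, logistic and Poisson regression. None of the models is assumed to be true. For a model with $z\in\mathbb R^d$ put
\[
\phi_\beta=\big(Y-A'(\beta^tz)\big)z,\qquad U(\beta)=\EE\phi_\beta,\qquad H(\beta)=\EE A''(\beta^tz)zz^t .
\]
The least false parameter $\beta^\circ$ solves $U(\beta^\circ)=0$ (White (1982)). The last coefficient is the one tested. With $e_d$ the last unit vector, define
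\begin{equation}\label{eq:infl}
\chi=e_d^tH(\beta^\circ)^{-1}\phi_{\beta^\circ},\qquad \sigma^2=\EE\chi^2,\qquad \psi=\chi/\sigma,\qquad \mu=\sqrt n\,\beta^\circ_d/\sigma .
\end{equation}
A hat means that $\EE$ is replaced by $\EE_n$ and $\beta^\circ$ by the maximum likelihood estimator $\hat\beta$. Thus $T=\sqrt n\hat\beta_d/\hat\sigma$ is the Wald statistic with sandwich standard error. Subscripts $k$ and $jk$ indicate the model. Let $\bar\Phi$ be the standard normal tail function.

\medskip\noindent{\bf Stage 1, screening.}
Marker $k$ is selected if $|T_k|\ge t$, where $2\bar\Phi(t)=\alpha_1$. Let $K$ be the number of selected markers and $K_1=K(K-1)/2$.

\medskip\noindent{\bf Stage 2, verification.}
Let $\cP$ be a fixed set of eligible pairs, for instance all pairs that are not nearly collinear. A pair $\{j,k\}\in\cP$ is rejected if both markers were selected and $2\bar\Phi(|T_{jk}|)\le\alpha/K_1$.

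\medskip
A pair in $\cP$ is \emph{null} if its least false interaction coefficient is zero. This is so if $M_{jk}$ holds without interaction, and also if $x_k$ is independent of $(Y,W,x_j)$, whatever the effects of $x_j$ and the other markers. The FWER is the probability of rejecting at least one null pair.

The distribution of the data, $p$ and $\alpha_1$ may depend on $n$, while $q$, $A$ and $\alpha\in(0,1)$ are fixed. A sequence of distributions is \emph{regular} if the following hold for some constant $B$.
\begin{itemize}
\item[(A1)] $\|W\|\le B$, $\max_k|x_k|\le B$ and $\EE e^{|Y|/B}\le2$.
\item[(A2)] In $M_0$, in every $M_k$ and in every $M_{jk}$ with $\{j,k\}\in\cP$, the parameter $\beta^\circ$ exists, $\|\beta^\circ\|\le B$ and $H(\beta^\circ)\succeq B^{-1}I$. In $M_k$ and $M_{jk}$ also $\sigma^2\ge B^{-1}$.
\end{itemize}
Throughout we write $L=\log p$ and assume
\begin{itemize}
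\item[(A3)] $p\to\infty$, $L^3(\log n)^2/n\to0$ and $1/p\le\alpha_1\le1$.
\end{itemize}
No sparsity is assumed, and the markers may depend on $W$. Dependence between the markers is measured by
\[
\lambda=\max\{1,\ \text{largest eigenvalue of }\mathrm{Cov}(X)\}.
\]
If each marker is correlated with at most $D$ markers, itself included, then $\lambda\le\max\{1,B^2D\}$.

\subsection{Approximate independence between stages}

The asymptotic correlations of the statistics are
\[
\rho_{jk,l}=\EE\psi_{jk}\psi_l,\qquad \Gamma=(\EE\psi_j\psi_k)_{j,k\le p}.
\]
Pairwise independence in the sense of Jonker et al means $\rho_{jk,j}=\rho_{jk,k}=0$, and complete independence means $\rho_{jk,l}=0$ for all $l$. Both can fail once some markers have an effect (Section~\ref{sec:ex}). The following theorem replaces them. Here $\|\Gamma\|$ is the operator norm.

\begin{theorem}[Approximate independence]\label{th:bessel}
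Under (A1) and (A2), and for $p\ge3$, there is a constant $C$, depending only on $B$, $q$ and $A$, such that
\[
\max_k\sum_{j:\{j,k\}\in\cP}\rho_{jk,k}^2\le C\lambda,\qquad
\max_{\{j,k\}\in\cP}\sum_{l=1}^p\rho_{jk,l}^2\le C\lambda,\qquad
\|\Gamma\|\le C\min\{\sqrt{p\lambda},\ \lambda L^2\}.
\]
\end{theorem}

The proof is in Appendix A. By the first inequality, the screening statistic of a marker is appreciably correlated with only $O(\lambda)$ of its own interaction statistics, however wrong the working models are.

\subsection{Strong control and the square-root threshold}

Define
\[
\kappa(\lambda)=\frac{\lambda\log p}{p\,\alpha_1^2\,\log(e/\alpha_1)} .
\]

\begin{theorem}[Strong FWER control]\label{th:main}
For every regular sequence of distributions with $\kappa(\lambda)\to0$, the two-stage procedure satisfies $\limsup_n\FWER\le\alpha$.
\end{theorem}

The proof is in Appendix C. If $\lambda\le p^{1-a}$ for a fixed $a>0$, the condition is equivalent to
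\begin{equation}\label{eq:sqrt}
p\alpha_1/\sqrt{p\lambda}\to\infty .
\end{equation}
Indeed, both conditions hold when $\alpha_1\ge p^{-a/4}$, and otherwise $\log(e/\alpha_1)$ is of exact order $L$.

The square root has a simple explanation. Suppose that marker $j$ is always selected and also changes the variance of $Y$. An extreme value of $T_{jk}$ can then pull $T_k$ over the screening threshold. In effect all $p-1$ pairs containing $j$ are tested, while the correction counts only about $(p\alpha_1)^2/2$ pairs. The next theorem shows that this obstruction matches Theorem~\ref{th:main}.

\begin{theorem}[Failure below the threshold]\label{th:lower}
Consider linear working models with $W=1$ and all pairs eligible. For every $\eps\in(0,1/2]$ there is $a_0=a_0(\eps,\alpha)>0$ with the following property. Let $p^{-1+\eps}\le\alpha_1\le a_0$, and let $\Lambda=\Lambda_n\ge1$ be such that $\kappa(\Lambda)\not\to0$. Then there is a regular sequence of distributions with $\lambda\le\Lambda$ and
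\[
\limsup_n\FWER\ge1-\eps .
\]
If $p\alpha_1^2\not\to\infty$, the markers can be taken independent.
\end{theorem}

In the construction, given in Appendix D, each of the false rejections that we count involves a marker that is independent of the outcome and of all other markers. The two theorems combine as follows.

\begin{result}[The threshold]\label{res:iff}
In the setting of Theorem~\ref{th:lower}, let $\eps<1-\alpha$ and $p^{-1+\eps}\le\alpha_1\le a_0$. Then $\limsup_n\FWER\le\alpha$ for all regular sequences with $\lambda\le\Lambda$ if and only if $\kappa(\Lambda)\to0$. For independent markers the criterion is $p\alpha_1^2\to\infty$. For fixed $\alpha_1$ it is $\Lambda=o(p/\log p)$.
\end{result}

Jonker et al work under the \emph{full null hypothesis} that $Y$ given $(W,X)$ follows $M_0$. Under that hypothesis a weaker condition is enough, and their own statistics may be used.

\begin{result}[Weak control with dependent markers]\label{res:weak}
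Consider a regular sequence under the full null hypothesis. If $\lambda=o(p\alpha_1^2)$ or $\lambda L^2=o(p\alpha_1)$, then $\limsup_n\FWER\le\alpha$. This holds with sandwich and with model-based standard errors.
\end{result}

\subsection{Testing below the threshold}

Let $\hat\rho_{jk,l}=\EE_n\hat\psi_{jk}\hat\psi_l$. The \emph{guarded procedure} rejects a pair $\{j,k\}$ if the two-stage procedure rejects it and, in addition, either $2\bar\Phi(|T_{jk}|)\le p^{-3}$ or
\begin{equation}\label{eq:guard}
|T_j-\hat\rho_{jk,j}T_{jk}|\ge t\quad\text{and}\quad|T_k-\hat\rho_{jk,k}T_{jk}|\ge t .
\end{equation}
So both markers must still pass the screen once the part explained by $T_{jk}$ is removed. This reverses the direction of the regression of Pecanka et al (2017). The same Gaussian decomposition is used in selective inference (Lee et al (2016)) and conditional calibration (Fithian and Lei (2022)).

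\begin{theorem}[Strong control with the guard]\label{th:guard}
For every regular sequence with $\kappa(\lambda)\to0$ or $\lambda L^2=o(p\alpha_1)$, the guarded procedure satisfies $\limsup_n\FWER\le\alpha$.
\end{theorem}

For independent markers this lowers the required value of $p\alpha_1$ from $\sqrt p$ to $\log^2p$. The guard is evaluated only for rejected pairs. It can overturn a rejection only if $|T_l|<t+|\hat\rho_{jk,l}|\sqrt{6L}$ for $l=j$ or $l=k$. For pairs with pairwise independent stages, this margin is uniformly $O_p(L/\sqrt n)$ by Lemma~\ref{lem:exp}.

\section{Two-stage testing with the Cox proportional hazards model}\label{sec:cox}

Now let $Y\in[0,\tau]$ be the observed time and $\Delta$ the event indicator, and omit the intercept from $W$. Put $R(s)=1\{Y\ge s\}$, $N(s)=\Delta1\{Y\le s\}$ and $F(s)=\EE N(s)$. For a working model with regressors $z$ let
\[
Q_i(s)=\EE R(s)e^{\beta^tz}z^{\otimes i}\quad(i=0,1,2),\qquad \bar z=Q_1/Q_0,\qquad dM=dN-R\,e^{\beta^tz}\,dF/Q_0 .
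\]
Following Lin and Wei (1989), define
\[
\phi_\beta=\int(z-\bar z)\,dM,\qquad U(\beta)=\EE\int(z-\bar z)\,dN=\EE\phi_\beta,\qquad H(\beta)=\int\big(Q_2/Q_0-\bar z\bar z^t\big)\,dF,
\]
with integrals over $[0,\tau]$. The estimator $\hat\beta$ maximizes the partial likelihood. The quantities in \eqref{eq:infl}, the null pairs and both procedures are defined as before. In (A1) the moment condition on $Y$ is replaced by $\rP(Y=\tau)\ge B^{-1}$. The full null hypothesis now states that, given $(W,X)$, the event time has the hazard of $M_0$ and is independent of the censoring time.

\begin{theorem}[Cox model]\label{th:cox}
Theorems~\ref{th:bessel}, \ref{th:main} and \ref{th:guard} and Result~\ref{res:weak} hold for the Cox working models.
\end{theorem}

Except in Result~\ref{res:weak}, the hazards need not be proportional and the censoring may depend on the markers. Appendices A to C treat GLMs and the Cox model together.

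\section{Example and application}\label{sec:ex}

The stages are already dependent in the linear simulation model of Jonker et al. Take
\[
Y=0.5x_1+0.5x_2+x_1x_2+\xi,
\]
with $\xi$ standard normal and independent markers, of which $x_1$ and $x_2$ are binomial$(2,0.2)$. For $k>2$ the pair $\{1,k\}$ is null. With $\tilde x=x-\EE x$, its residual is $r=(0.9+\tilde x_1)\tilde x_2+\xi$. Moreover $\psi_{1k}\propto r\tilde x_1\tilde x_k$ and $\psi_k\propto(Y-\EE Y)\tilde x_k$. The second, third and fourth moments of $\tilde x_1$ are $0.32$, $0.192$ and $0.32$, so
\[
\rho_{1k,k}=\frac{\EE r^2\tilde x_1}{\sqrt{\EE r^2\tilde x_1^2\ \mathrm{var}\,Y}}=\frac{0.2458}{\sqrt{0.6159\times1.6208}}\approx0.25
\]
for every $k>2$. The model-based variance of the interaction coefficient is also too small, by the factor $\EE r^2\tilde x_1^2/(\EE r^2\,\EE\tilde x_1^2)\approx1.41$. Effects of this kind are a known reason to use sandwich errors (Voorman et al (2011)). Theorem~\ref{th:lower} shows that sandwich errors alone do not make the screen safe.

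In their bladder cancer analysis $p=670{,}542$, so $p^{-1/2}\approx0.0012$. The two screening levels used there, $0.001$ and $0.0001$, give $p\alpha_1^2\approx0.67$ and $0.0067$. Levels used in practice can therefore lie below the threshold \eqref{eq:sqrt}. This is not evidence against their finding, since Theorem~\ref{th:lower} is a worst-case statement about the linear model.

\section{Discussion}\label{sec:disc}

Correcting only for the selected pairs does not require independent stages. It is enough that the selected pairs far outnumber the pairs in which the stages are dependent, and Theorem~\ref{th:bessel} bounds the latter number by about $p\lambda$. The screening level therefore cannot be chosen freely if strong control is wanted.

The results are asymptotic in both $n$ and $p$, and we have run no simulations. For fixed $p$ the theorem of Jonker et al remains the relevant statement. Necessity of $\kappa\to0$ is proved for the linear model and $p^{-1+\eps}\le\alpha_1\le a_0$; for the other models we prove sufficiency only. We do not claim that the conditions in Result~\ref{res:weak} and Theorem~\ref{th:guard} are necessary. Finally, the hypotheses concern the working models for pairs. An interaction coefficient that is nonzero because of an omitted marker counts as a true signal.

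\appendix
\bigskip\noindent Outline of the appendix:
\begin{itemize}
\item[-] Appendix A: Approximate independence
\item[-] Appendix B: Expansions and Gaussian comparison
\item[-] Appendix C: FWER control
\item[-] Appendix D: Failure below the threshold
\end{itemize}
The letter $C$ denotes constants that depend only on $B,q,A$ and $\alpha$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over the working models. Put $\zeta=1+|Y|$ for GLMs and $\zeta=1$ for the Cox model.

\section*{Appendix A: Approximate independence}

For $\beta,\beta'$ in a ball of fixed radius,
\begin{equation}\label{eq:lip}
\|\phi_\beta\|\le C\zeta,\qquad \|\phi_\beta-\phi_{\beta'}\|+\|H(\beta)-H(\beta')\|\le C\|\beta-\beta'\|,\qquad H(\beta)\succeq C^{-1}I .
\end{equation}
The first two bounds hold because $z$ is bounded and, in the Cox model, $Q_0\ge C^{-1}$. For the third, $H(\beta)$ is comparable to $H(\beta^\circ)$. In a GLM this is because $A''$ is bounded above and away from zero on compact sets. In the Cox model the integrand of $H(\beta)$ is the covariance of $z$ under the density $R(s)e^{\beta^tz}/Q_0(s)$, and these densities have bounded ratios as $\beta$ varies. Also, $-H$ is the derivative of $U$, and $|\psi|\le C\zeta$.

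\begin{lemma}[Bessel inequality]\label{lem:bessel}
For every function $f$ of one observation and every $k$,
\[
\sum_{j=1}^p(\EE\psi_jf)^2+\sum_{j:\{j,k\}\in\cP}(\EE\psi_{jk}f)^2\le C\lambda\,\EE\zeta^2f^2 .
\]
\end{lemma}

\begin{proof}
Let $\tilde x_j=x_j-\EE x_j$. For a unit vector $a$ and any $g$, the Cauchy--Schwarz inequality gives $(\sum_ja_j\EE\tilde x_jg)^2\le\lambda\EE g^2$. Hence
\begin{equation}\label{eq:basic}
\sum_j(\EE\tilde x_jg)^2\le\lambda\,\EE g^2 .
\end{equation}

We view each model as an extension $z=(z_0,v)$ of a base model that does not involve $j$. For the first sum take $z_0=W$ and $v=\tilde x_j$. For the second take $z_0=(W,x_k)$ and $v=\tilde x_j(1,x_k)$. Centring $x_j$ is a reparametrization, bounded and with bounded inverse, that leaves the last coefficient and $\chi$ unchanged. Let $\gamma$ be the least false parameter of the base model, and put $\beta^*=(\gamma,0)$ and $\eta=\gamma^tz_0$. Subscripts $0$ and $v$ denote blocks evaluated at $\beta^*$. Then $U_0=0$, and
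\begin{equation}\label{eq:rep}
U_v=\EE vr,\qquad H_{v0}=\EE vh^t,\qquad \EE\phi_vf=\EE vg_f,
\end{equation}
for functions $r,h,g_f$ that do not depend on $j$. In a GLM these are
\[
r=Y-A'(\eta),\qquad h=A''(\eta)z_0,\qquad g_f=rf .
\]
In the Cox model, insert $\bar v(s)=\EE vR(s)e^\eta/Q_0(s)$ in the definitions and use Fubini's theorem. This gives
\[
r=\int dM,\qquad h=e^\eta\int(z_0-\bar z_0)\frac{R}{Q_0}\,dF,\qquad g_f=rf-e^\eta\int\frac{R}{Q_0}\,dm_f,
\]
where $m_f$ is the signed measure $\EE[f\,dM]$, whose total variation is at most $C\EE|f|$. In both cases $\EE r^2+\EE\|h\|^2\le C$ and $\EE g_f^2\le C\EE\zeta^2f^2$.

Put $\delta_j=\|U_v\|+\|H_{v0}\|$ and $\delta_j'=\|\EE\phi_vf\|$. Applying \eqref{eq:basic} to each entry in \eqref{eq:rep} yields
\[
\sum_j\delta_j^2\le C\lambda,\qquad \sum_j\delta_j'^2\le C\lambda\,\EE\zeta^2f^2 .
\]
Since $H\succeq C^{-1}I$ on the segment from $\beta^*$ to $\beta^\circ$, we have $\|\beta^\circ-\beta^*\|\le C\delta_j$. Write $e_d^tH(\beta^*)^{-1}=(a_0^t,a_v^t)$, a bounded vector. The last coordinate belongs to $v$, so $a_0^tH_{00}+a_v^tH_{v0}=0$, and therefore $\|a_0\|\le C\delta_j$. By \eqref{eq:lip},
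\[
|\chi-a_v^t\phi_v|\le C\delta_j\zeta .
\]
Thus $|\EE\psi f|\le C\delta_j'+C\delta_j(\EE\zeta^2f^2)^{1/2}$. Square this and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bessel}]
For $f=\psi_k$ and $f=\psi_{jk}$ we have $\EE\zeta^2f^2\le C\EE\zeta^4\le C$. Lemma~\ref{lem:bessel} then gives the first two inequalities. It also gives $\sum_j\Gamma_{jk}^2\le C\lambda$ for each $k$, so that $\|\Gamma\|^2\le Cp\lambda$.

Next let $a$ be a unit top eigenvector of $\Gamma$ and $f=\sum_ja_j\psi_j$. Then $\EE f^2=\|\Gamma\|\ge1$, $\sum_j(\EE\psi_jf)^2=\|\Gamma\|^2$ and $|f|\le C\sqrt p\,\zeta$. With $b=1+4BL$ we have $\rP(\zeta>b)\le2p^{-4}$, and hence
\[
\EE\zeta^2f^2\le b^2\|\Gamma\|+Cp\,\EE\zeta^41\{\zeta>b\}\le CL^2\|\Gamma\| .
\]
Lemma~\ref{lem:bessel} now gives $\|\Gamma\|\le C\lambda L^2$.
\end{proof}

\section*{Appendix B: Expansions and Gaussian comparison}

Put $r_n=\sqrt{L/n}$, $b_n=1+8B\log n$ and $\eps_n=C_1b_nL/\sqrt n$, with $C_1$ a large constant. By (A3), $\eps_n\sqrt L\to0$. For each model define
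\[
\bar\psi=\psi1\{\zeta\le b_n\}-\EE\psi1\{\zeta\le b_n\},\qquad S=\sqrt n\,\EE_n\bar\psi .
\]
Since $\rP(\zeta>b_n)\le2n^{-8}$, we have $\EE(\psi-\bar\psi)^2\le Cn^{-4}$.

\begin{lemma}[Uniform expansion]\label{lem:exp}
There are events $\Omega_n$ with $\rP(\Omega_n)\to1$ on which, for all $M_k$ and all eligible $M_{jk}$,
\[
|S|\le C\sqrt L,\qquad T=(1+O(r_n))\big(\mu+S+O(L/\sqrt n)\big),\qquad \hat\rho_{jk,k}=\rho_{jk,k}+O(r_n).
\]
Consequently, on $\Omega_n$ and for $0\le x\le3\sqrt L$,
\begin{equation}\label{eq:thr}
|T|\ge x\ \Rightarrow\ |\mu+S|\ge x-\eps_n,\qquad |\mu+S|\ge x+\eps_n\ \Rightarrow\ |T|\ge x,
\end{equation}
and for null pairs
\begin{equation}\label{eq:thr2}
|T_k-\hat\rho_{jk,k}T_{jk}|\ge x\ \Rightarrow\ |\mu_k+S_k-\rho_{jk,k}S_{jk}|\ge x-\eps_n .
\end{equation}
\end{lemma}

\begin{proof}
With probability tending to one, $\zeta\le b_n$ for all $n$ observations; we work on this event. Let $|g|\le C\zeta^2$. Bernstein's inequality for $g1\{\zeta\le b_n\}$ gives
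\begin{equation}\label{eq:bern}
|(\EE_n-\EE)g|\le C(r_n+b_n^2L/n+n^{-4})\le Cr_n
\end{equation}
outside an event of probability $O(p^{-4})$. We use a bounded number of such statements per model, so all of them hold simultaneously with probability $1-O(p^{-2})$. We claim that at $\beta^\circ$
\begin{equation}\label{eq:three}
\hat U=\EE_n\phi+O(r_n^2),\qquad \hat H=H+O(r_n),\qquad \hat\phi=\phi+O(r_n)\ \text{at every observation},
\end{equation}
where the hats denote the empirical versions at $\beta^\circ$. In a GLM the first and third relations hold without error, and the second is \eqref{eq:bern}.

In the Cox model, let $g$ be bounded. Then \eqref{eq:bern} holds uniformly in $s$ for the functions $g1\{Y\le s\}$ and $g1\{Y\ge s\}$. Indeed, these form Vapnik--Chervonenkis classes, so the supremum has expectation $O(n^{-1/2})$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1), and the bounded differences inequality applies. It follows that $\hat Q_i-Q_i=O(r_n)$ uniformly in $s$, and that $\int_{[0,s]}g\,d(\hat F-F)=O(r_n)$ uniformly in $s$ for
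\[
g=1/Q_0,\qquad g=\bar z/Q_0,\qquad g=Q_2/Q_0-\bar z\bar z^t .
\]
This gives the second and third relations. For the first, let $d_s=R(s)e^{\beta^{\circ t}z}(z-\bar z(s))/Q_0(s)$, which has mean zero. Then
\[
\hat Q_1/\hat Q_0-\bar z=(Q_0/\hat Q_0)\,\EE_nd_s=\EE_nd_s+O(r_n^2),
\]
and therefore
\[
\hat U-\EE_n\phi=-\int\EE_nd_s\;d(\hat F-F)(s)+O(r_n^2).
\]
The integral equals $n^{-2}\sum_{i,i'}k(O_i,O_{i'})$, where $O_i$ is observation $i$ and
\[
k(O,O')=\Delta'\,d_{Y'}(O)-\int d_s(O)\,dF(s).
\]
This kernel is bounded and has mean zero in each argument. For such kernels, applied coordinatewise after symmetrization, Arcones and Gin\'e (1993, Proposition 2.3) give
\[
\rP\Big(\Big|n^{-1}\sum_{i\ne i'}k(O_i,O_{i'})\Big|>x\Big)\le c_1e^{-c_2x/\|k\|_\infty}
\]
with absolute constants $c_1,c_2$. Take $x=CL$. The diagonal contributes $O(1/n)$, so the integral is $O(r_n^2)$. This proves \eqref{eq:three}.

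The Lipschitz bounds in \eqref{eq:lip} also hold for $\hat H$ and $\hat\phi$. Hence $\hat H\succeq(2B)^{-1}I$ on a ball of fixed radius about $\beta^\circ$, while $\hat U(\beta^\circ)=O(r_n)$. By concavity of the log likelihood, $\hat\beta$ exists and $\|\hat\beta-\beta^\circ\|\le Cr_n$. A Taylor expansion gives
\[
\hat\beta-\beta^\circ=H^{-1}\EE_n\phi+O(r_n^2).
\]
Moreover $|\hat\chi-\chi|\le Cr_n\zeta$ at every observation. With \eqref{eq:bern} for $\zeta^2$, $\chi^2$ and $\chi_{jk}\chi_k$, we obtain $\hat\sigma/\sigma=1+O(r_n)$ and the bound for $\hat\rho$. Finally, $\sqrt n\,\EE_n\psi=S+O(n^{-3})$, and $|S|\le C\sqrt L$ by \eqref{eq:bern}. This proves the first display of the lemma.

The implications \eqref{eq:thr} follow because $r_n\sqrt L=L/\sqrt n$. For a null pair $\mu_{jk}=0$, so
\[
T_k-\hat\rho_{jk,k}T_{jk}=(1+O(r_n))\big(\mu_k+S_k-\rho_{jk,k}S_{jk}+O(L/\sqrt n)\big),
\]
which gives \eqref{eq:thr2}.
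\end{proof}

Let $(G_k,G_{jk})$ be a centred Gaussian family with the same covariances as $(\psi_k,\psi_{jk})$. Comparing with it through Zaitsev's theorem is a familiar device in large-scale testing; see, for example, Liu (2013).

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $S$ and $G$ be the vectors belonging to at most four models. For a Borel set $E$, let $E^+$ be its $\eps_n$-neighbourhood in the maximum norm. For large $n$,
\[
\rP(S\in E)\le\rP(G\in E^+)+p^{-10},\qquad \rP(G\in E)\le\rP(S\in E^+)+p^{-10}.
\]
\end{lemma}

\begin{proof}
We use Theorem 1.1 of Zaitsev (1987) for bounded summands. Let $S$ be a sum of independent centred vectors in $\mathbb R^d$ of norm at most $b$, and let $\bar G$ be centred Gaussian with the same covariance, which may be singular. The theorem states that both $\rP(S\in E)-\rP(\bar G\in E^y)$ and $\rP(\bar G\in E)-\rP(S\in E^y)$ are at most $c_1e^{-y/(c_2b)}$. Here $E^y$ is the Euclidean $y$-neighbourhood, and $c_1,c_2$ depend only on $d$.

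In our case $b=Cb_n/\sqrt n$. For $y=\eps_n/2$ the bound is at most $p^{-11}$ if $C_1$ is large. Couple $(G,\bar G)$ as a Gaussian vector with the covariance of $(\psi,\bar\psi)$. The coordinates of $G-\bar G$ have variance $O(n^{-4})$, so $\rP(\|G-\bar G\|_\infty>\eps_n/2)\le p^{-11}$.
\end{proof}

\section*{Appendix C: FWER control}

For real $x$ put
\[
\pi_k(x)=\rP(|\mu_k+G_k|\ge x),\qquad K_G(x)=\#\{k:|\mu_k+G_k|\ge x\},\qquad m(x)=\EE K_G(x).
\]
Write $m=m(t)$ and $w=1+t$. Normal tail bounds give $t\le\sqrt{2L}$, $\alpha_1\le e^{-t^2/2}$ and $\log(e/\alpha_1)\le Cw^2$. We need two standard Gaussian facts.

\begin{lemma}[Gaussian counts]\label{lem:counts}
(i) $m\ge p\alpha_1$, and $\pi_k(x-s)\le e^{s(1+x)}\pi_k(x)$ for $x,s\ge0$.

(ii) $\EE K_G(x)^2\le m(x)^2+\|\Gamma\|\,m(x)$ for all $x$.
\end{lemma}

\begin{proof}
(i) The ratio of the density of $|\mu_k+G_k|$ to that of $|G_k|$ is proportional to $\cosh(\mu_ky)$, which is nondecreasing in $y\ge0$. So $\pi_k(t)\ge\alpha_1$. For the same reason the hazard rate of $|\mu_k+G_k|$ at $y$ is at most $\Phi'(y)/\bar\Phi(y)\le1+y$. Integrate this from $\max(x-s,0)$ to $x$.

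(ii) Let $a_{ki}$ be the coefficients of the $k$th indicator in the orthonormal Hermite basis. Then
\[
\mathrm{var}\,K_G(x)=\sum_{i\ge1}\sum_{j,k}a_{ji}a_{ki}\Gamma_{jk}^i .
\]
By Schur's inequality, entrywise powers of a correlation matrix $\Gamma$ have operator norm at most $\|\Gamma\|$. The variance is therefore at most $\|\Gamma\|\sum_{k}\sum_{i\ge1}a_{ki}^2\le\|\Gamma\|m(x)$.
\end{proof}

\begin{lemma}[Number of selected markers]\label{lem:K}
If $\lambda=o(p\alpha_1^2)$ or $\lambda L^2=o(p\alpha_1)$, then $\|\Gamma\|=o(m)$, and $\rP(K_1\ge(1-\eta)m^2/2)\to1$ for every $\eta>0$.
\end{lemma}

\begin{proof}
The first claim follows from Theorem~\ref{th:bessel} and $m\ge p\alpha_1$. It implies $m\to\infty$, as $\|\Gamma\|\ge1$. On $\Omega_n$ we have $K\ge K^-:=\#\{k:|\mu_k+S_k|\ge t+\eps_n\}$. By Lemmas~\ref{lem:gauss} and \ref{lem:counts},
\[
\EE K^-\ge m(t+2\eps_n)-p^{-9}\ge(1-o(1))m,\qquad \EE(K^-)^2\le\EE K_G(t)^2+p^{-8}\le(1+o(1))m^2 .
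\]
Hence $\EE(K^-/m-1)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\log(e/\alpha_1)\le1+L$, the condition $\kappa=\kappa(\lambda)\to0$ implies $\lambda=o(p\alpha_1^2)$. So Lemma~\ref{lem:K} applies. Fix $\eta\in(0,1/2)$, and define $u$ and $c$ by
\[
u=\frac{2\alpha}{(1-\eta)m^2}=2\bar\Phi(c).
\]
As $m\le p$, we have $c\le3\sqrt L$ for large $n$. Therefore $u':=2\bar\Phi(c-2\eps_n)=(1+o(1))u$.

On an event of probability tending to one, $\Omega_n$ holds and every rejected pair has $|T_{jk}|\ge c$. By \eqref{eq:thr}, Lemma~\ref{lem:gauss} and the union bound,
\begin{equation}\label{eq:union}
\FWER\le o(1)+\sum_{\{j,k\}\text{ null}}q_{jk},
\end{equation}
where
\[
q_{jk}=\rP\big(|G_{jk}|\ge c-2\eps_n,\ |\mu_l+G_l|\ge t-2\eps_n\text{ for }l=j,k\big).
\]

To separate the stages, let $Z$ be an independent standard normal variable, and put
\[
G_l'=G_l-\rho_{jk,l}(G_{jk}-Z),\qquad l=j,k .
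\]
The pair $(G_j',G_k')$ has the distribution of $(G_j,G_k)$ and is independent of $G_{jk}$. Outside an event of probability $2p^{-8}$, both $|G_{jk}|$ and $|Z|$ are at most $4\sqrt L$. In that case
\[
|G_l'-G_l|\le s_{jk}:=8\sqrt L\,\max\{|\rho_{jk,j}|,|\rho_{jk,k}|\}.
\]
It follows that
\begin{equation}\label{eq:dec}
q_{jk}\le u'\,\rP\big(|\mu_l+G_l|\ge t-2\eps_n-s_{jk}\text{ for }l=j,k\big)+2p^{-8}.
\end{equation}
The last terms sum to $o(1)$ and are omitted below. Assign each pair to a marker $l\in\{j,k\}$ at which $|\rho_{jk,l}|$ is largest. By Theorem~\ref{th:bessel}, for every $s>0$,
\begin{equation}\label{eq:count}
\text{each marker is assigned at most }C\lambda L/s^2\text{ pairs with }s_{jk}>s .
\end{equation}
We divide the null pairs into three classes.

\smallskip\noindent\emph{Class 1: $s_{jk}\le\eta/w$.}
Let $x=t-2\eps_n-\eta/w$. Lemma~\ref{lem:counts}(i) gives $m(x)\le(1+o(1))e^\eta m$. By \eqref{eq:dec} and Lemma~\ref{lem:counts}(ii), this class contributes at most
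\begin{equation}\label{eq:class1}
\tfrac12u'\,\EE K_G(x)^2\le(1+o(1))\,\frac{\alpha e^{2\eta}}{1-\eta}.
\end{equation}

\noindent\emph{Class 2: $\eta/w<s_{jk}\le w/8$.}
For a pair assigned to $k$, the bound \eqref{eq:dec} is at most $u'\pi_k(t-2\eps_n-w/8)\le2u'e^{w^2/8}\pi_k(t)$. By \eqref{eq:count} and $m\ge p\alpha_1$, this class contributes at most
\[
\frac{C\lambda Lw^2e^{w^2/8}}{\eta^2m}\le\frac{C\kappa}{\eta^2}\,w^2e^{w^2/8}\,\alpha_1\log(e/\alpha_1)\le\frac{C\kappa}{\eta^2}\,w^4e^{w^2/8-t^2/2}\le\frac{C\kappa}{\eta^2}.
\]

\noindent\emph{Class 3: $s_{jk}>w/8$.}
By \eqref{eq:count} there are at most $Cp\lambda L/w^2$ such pairs, and each has $q_{jk}\le u'$. This class contributes at most
\[
\frac{Cp\lambda L}{w^2(p\alpha_1)^2}\le C\kappa .
\]

Thus $\limsup_n\FWER\le\alpha e^{2\eta}/(1-\eta)$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:weak}]
Under the full null hypothesis, each $\beta^\circ$ is the true parameter padded with zeros. The components of $\phi$ for $M_k$ are then among the first $d-1$ components of $\phi$ for $M_{jk}$. The information identity reads $\EE\phi\phi^t=\vartheta H$, where $\vartheta$ is the dispersion ($\vartheta=1$ in the logistic, Poisson and Cox models). Hence $\EE\chi_{jk}\phi^t=\vartheta e_d^t$, and $\rho_{jk,j}=\rho_{jk,k}=0$. This is the pairwise independence of Dai et al (2012) and Jonker et al (2024). All pairs are therefore in Class 1, and \eqref{eq:union} and \eqref{eq:class1} need only Lemma~\ref{lem:K}.

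The identity also gives $\sigma^2=\vartheta e_d^tH^{-1}e_d$. By the proof of Lemma~\ref{lem:exp}, $\hat H(\hat\beta)$ estimates $H$ with error $O(r_n)$. In the linear model the mean squared residual estimates $\vartheta$ with the same error. So \eqref{eq:thr} holds for the model-based statistics as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:guard}]
The guarded procedure only removes rejections, so the case $\kappa\to0$ follows from Theorem~\ref{th:main}. Suppose that $\lambda L^2=o(p\alpha_1)$. Lemma~\ref{lem:K} applies, and Class 1 is bounded by \eqref{eq:class1} as before. By \eqref{eq:thr} and Lemma~\ref{lem:gauss}, the probability that some null pair has a p-value at most $p^{-3}$ tends to zero. We may therefore assume that \eqref{eq:guard} holds for every rejected null pair.

Consider a null pair with $s_{jk}>\eta/w$ that is assigned to $k$, and let $V=\mu_k+G_k-\rho_{jk,k}G_{jk}$. This variable is independent of $G_{jk}$. By \eqref{eq:thr2} and Lemma~\ref{lem:gauss}, the term $q_{jk}$ in \eqref{eq:union} may be replaced by $u'\,\rP(|V|\ge t-3\eps_n)$. Given $V$, the variable $\rho_{jk,k}G_{jk}$ is symmetric. So $|\mu_k+G_k|\ge|V|$ with conditional probability at least $1/2$, and
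\[
\rP(|V|\ge t-3\eps_n)\le2\pi_k(t-3\eps_n)\le3\pi_k(t).
\]
By \eqref{eq:count} and $w^2\le CL$, these pairs contribute at most
\[
\frac{C\lambda Lw^2}{\eta^2m}\le\frac{C\lambda L^2}{\eta^2p\alpha_1}\to0 .
\]
Again let $\eta\downarrow0$.
\end{proof}

The model enters this appendix only through Theorem~\ref{th:bessel}, Lemmas~\ref{lem:exp} and \ref{lem:gauss}, and the information identity. These hold for both kinds of model, so Theorem~\ref{th:cox} is proved too.

\section*{Appendix D: Failure below the threshold}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Pass to a subsequence along which $\kappa(\Lambda)\ge\kappa_0>0$. For the other values of $n$, take $Y$ and the markers to be independent random signs. Define
\[
\nu=8/\eps,\qquad M=\frac{8\nu}{\alpha\eps^2},\qquad a_0=\sqrt{\frac{\alpha}{4\nu M}},\qquad D=\lceil Mp\alpha_1^2\rceil,
\]
so that $D\le p/2$ for large $p$. Further define
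\[
u=\frac{\nu}{pD}=2\bar\Phi(c),\qquad \rho=\frac{t+2}{c},\qquad a=(L/n)^{1/4}.
\]

\emph{Step 1: sizes of the parameters.}
Write $\alpha_1=p^{-\gamma}$ and $D=p^\delta$. Then $\gamma\le1-\eps$, $\delta=\max(0,1-2\gamma)+o(1)$, $t^2\le2\gamma L$ and $c^2=(2+o(1))(1+\delta)L$. Thus $\rho^2\le\gamma/(1+\delta)+o(1)$. If $\gamma\ge1/2$, then $\delta=o(1)$ and $\rho^2(1+2\delta)\le\gamma+o(1)$. If $\gamma<1/2$, then
\[
\rho^2(1+2\delta)\le\frac{(1-\delta)(1+2\delta)}{2(1+\delta)}+o(1)\le\frac12+o(1).
\]
In both cases
\begin{equation}\label{eq:rho}
\rho^2(1+2\delta)\le1-\eps+o(1).
\end{equation}
Also $C_0^{-1}\le\rho^2L\le C_0\log(e/\alpha_1)$ for large $n$, with $C_0$ an absolute constant. By (A3), $a\sqrt L\to0$ and $a\sqrt n/L\to\infty$.

\emph{Step 2: the distribution.}
Fix an integer $s$, to be chosen shortly, and let $V_1,\ldots,V_s$ be independent random signs. Divide the markers $1,\ldots,D$ into $s$ groups of size at most $\lceil D/s\rceil$. Given the $V$'s, all markers are independent and take the values $\pm1$. A marker in group $g$ has conditional mean $\rho V_g$, and a marker $k>D$ has conditional mean zero. With $\xi$ an independent standard normal variable, put
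\[
J=1\{V_1=\cdots=V_s=1\},\qquad Y=J(a+\xi).
\]
The covariance matrix of $X$ is block diagonal, with off-diagonal entries $\rho^2$ within the groups. Its largest eigenvalue is at most
\[
1+\rho^2\,\frac{D-1}{s}\le1+\frac{C_0M\,p\alpha_1^2\log(e/\alpha_1)}{sL}\le1+\frac{C_0M\Lambda}{s\kappa_0}.
\]
Choose $s$ so that this is at most $2\Lambda$. Halving all markers then gives $\lambda\le\Lambda$ without changing any Wald statistic, so we continue to calculate with signs. If $p\alpha_1^2\not\to\infty$, choose the subsequence so that $p\alpha_1^2$ is bounded. Then $\kappa(\Lambda)$ is bounded below and $D$ is bounded, and taking $s\ge D$ makes the markers independent.

The sequence is regular. Indeed, given $J=1$, each sign pattern of two markers has probability at least $(1-\rho)^2/4$, which is bounded below by \eqref{eq:rho}, and $\rP(J=1)=2^{-s}$. Hence $H\succeq\EE Jzz^t$ is bounded below, and $\beta^\circ=O(a)$. The conditional variance of $Y$ given the $V$'s and $X$ equals $J$. So $\sigma^2\ge\EE J(e_d^tH^{-1}z)^2$ is bounded below as well. From here on, constants may depend on $s$ and $\eps$.

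\emph{Step 3: correlations.}
Let $j,l\le D<k$. The pair $\{j,k\}$ is null and $\mu_k=0$. The regressors of $M_k$ and of $M_{jk}$ are orthonormal, so
\[
\chi_k=(Y-\EE Y)x_k,\qquad \chi_{jk}=\big(Y-\EE Y-x_j\EE Yx_j\big)x_jx_k .
\]
Both brackets equal $J\xi+O(a)$. Given $J=1$, the first $D$ markers are independent with mean $\rho$. Therefore
\[
\rho_{jk,k}=\rho+O(a),\qquad \EE\psi_{jk}\psi_{lk}=\rho^2+O(a)\quad(j\ne l).
\]
The variables $\psi_k,\psi_{jk}$ are exactly uncorrelated with $\psi_{k'},\psi_{lk'}$ if $k'>D$ and $k'\ne k$. Finally, $\mu_j=\sqrt n\,a\rho2^{-s}/\sigma_j$, so $\mu_j/\sqrt L\to\infty$. By Lemma~\ref{lem:exp}, all markers $j\le D$ are selected on $\Omega_n$.

\emph{Step 4: the Bonferroni level is at least $u$.}
By \eqref{eq:thr} and Lemma~\ref{lem:gauss}, the expected number of markers $k>D$ that are selected on $\Omega_n$ is at most $(1+o(1))p\alpha_1$. By Markov's inequality, $K\le D+2p\alpha_1/\eps$ with probability at least $1-\eps/2-o(1)$. In that case, for large $n$,
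\[
\frac{K^2}{pD}\le\frac{2D}{p}+\frac{8p\alpha_1^2}{\eps^2D}\le2Ma_0^2+\frac2p+\frac{8}{M\eps^2}\le\frac{2\alpha}{\nu},
\]
and hence $\alpha/K_1\ge u$.

\emph{Step 5: a null pair is rejected at level $u$.}
For $j\le D<k$ let
\[
E_{jk}=\{|S_{jk}|\ge c+\eps_n,\ |S_k|\ge t+\eps_n\},
\]
and let $Z$ be the number of these events that occur. On $\Omega_n$ and the event of Step 4, $Z\ge1$ implies a false rejection.

Put $q(y)=\rP(|G_{jk}|\ge c+y,\ |G_k|\ge t+y)$, which is the same for all these pairs. Since $\rho_{jk,k}c=t+2+o(1)$, the conditional mean of $G_k$ exceeds $t$ in absolute value whenever $|G_{jk}|\ge c$. Thus $u/2\le q(0)\le u$. The conditional variance of $G_k$ is bounded below and $\eps_nc\to0$, so $q(0)-q(2\eps_n)=o(u)$. Lemma~\ref{lem:gauss} gives $\rP(E_{jk})=(1+o(1))q(0)$, and therefore
\[
\nu/4-o(1)\le\EE Z\le\nu+o(1).
\]
For $k\ne k'$, Lemma~\ref{lem:gauss} and Step 3 give $\rP(E_{jk}\cap E_{lk'})\le q(0)^2+p^{-10}$. For $k=k'$ and $j\ne l$, let $r=|\EE\psi_{jk}\psi_{lk}|=\rho^2+o(1)$. The normal tail bound for $G_{jk}\pm G_{lk}$ gives
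\[
\rP(E_{jk}\cap E_{lk})\le4e^{-c^2/(1+r)}+p^{-10}.
\]
There are at most $pD^2$ terms of this second kind. By \eqref{eq:rho} their sum is at most
\[
p^{\,1+2\delta-2(1+\delta)/(1+r)+o(1)}+p^{-7}=p^{\,(r(1+2\delta)-1)/(1+r)+o(1)}+p^{-7}\to0 .
\]
So $\EE Z^2\le\EE Z+(\EE Z)^2+o(1)$. By the Cauchy--Schwarz inequality,
\[
\rP(Z\ge1)\ge\frac{(\EE Z)^2}{\EE Z^2}\ge\frac{\nu}{4+\nu}-o(1)\ge1-\frac\eps2-o(1).
\]
Together with Step 4 this gives $\FWER\ge1-\eps-o(1)$ along the subsequence.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arcones MA, Gin\'e E (1993). Limit theorems for U-processes. \emph{Ann Probab} 21, 1494--1542.
\item Bourgon R, Gentleman R, Huber W (2010). Independent filtering increases detection power for high-throughput experiments. \emph{Proc Natl Acad Sci USA} 107, 9546--9551.
\item Dai JY, Kooperberg C, LeBlanc M, Prentice RL (2012). Two-stage testing procedures with independent filtering for genome-wide gene-environment interaction. \emph{Biometrika} 99, 929--944.
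\item Duan J, Ning Y, Chen X, Chen Y (2022). Two-stage hypothesis tests for variable interactions with FDR control. arXiv:2209.00077.
\item Fithian W, Lei L (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann Statist} 50, 3091--3118.
\item Jonker MA, van Schijndel L, Cator E (2024). Two-stage testing in a high dimensional setting. arXiv:2406.17466.
\item Kooperberg C, LeBlanc M (2008). Increasing the power of identifying gene $\times$ gene interactions in genome-wide association studies. \emph{Genet Epidemiol} 32, 255--263.
\item Lee JD, Sun DL, Sun Y, Taylor JE (2016). Exact post-selection inference, with application to the lasso. \emph{Ann Statist} 44, 907--927.
\item Lin DY, Wei LJ (1989). The robust inference for the Cox proportional hazards model. \emph{J Amer Statist Assoc} 84, 1074--1078.
\item Liu W (2013). Gaussian graphical model estimation with false discovery rate control. \emph{Ann Statist} 41, 2948--2978.
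\item Pecanka J, Jonker MA, IPDGC, Bochdanovits Z, van der Vaart AW (2017). A powerful and efficient two-stage method for detecting gene-to-gene interactions in GWAS. \emph{Biostatistics} 18, 477--494.
\item van der Vaart AW, Wellner JA (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Voorman A, Lumley T, McKnight B, Rice K (2011). Behavior of QQ-plots and genomic control in studies of gene-environment interaction. \emph{PLoS ONE} 6, e19416.
\item White H (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\item Yu L, Guo W (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
\item Zaitsev AYu (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. \emph{Probab Theory Related Fields} 74, 535--566.
\end{list}

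\end{document}
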